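# A single random location suffices for nearly optimal kernel two-sample testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean embedding and smooth characteristic function tests compare two samples in linear time, using a fixed number of random locations. Analyticity makes them consistent against every fixed alternative, but gives no rate. We determine their uniform separation rates in Gaussian-kernel maximum mean discrepancy, up to factors $n^{o(1)}$. With $n$ observations and a fixed Gaussian law for the locations, the rate is $n^{-1/4+o(1)}$ for bounded data and is slower than every power of $n$ for sub-Gaussian data. Optimizing the locations over a bounded region does not help. For bounded data, however, spreading the locations out by a factor of about $\sqrt{\log n}$ gives the nearly minimax rate $n^{-1/2+o(1)}$, even with one location. If the radius of that location is also randomized, the guarantee holds uniformly over all dimensions. The main tool is a dimension-free small-ball estimate for the witness function.

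## 1 Introduction

Deciding whether two samples share a distribution is a routine step in checking models and detecting distribution shift. On large data sets it often has to be done in one pass. We determine how much power two standard one-pass tests lose, and show how to recover nearly all of it.

We observe independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ in $\mathbb R^d$. For the Gaussian kernel $\kappa(x,y)=e^{-|x-y|^2/2}$, the *maximum mean discrepancy* is defined by
$$\mathrm{MMD}(P,Q)^2=\iint \kappa(x,y)\,d(P-Q)(x)\,d(P-Q)(y).$$
A quadratic-time test detects every pair with $\mathrm{MMD}\ge Cn^{-1/2}$ [GBR+12]. No test improves on this order, as two coins with biases differing by $c/\sqrt n$ already show.

Chwialkowski, Ramdas, Sejdinovic and Gretton [CRSG15] proposed a much cheaper approach. They draw a fixed number of random locations, and compare either the mean embeddings or the smoothed characteristic functions of the samples at those points. If $P\neq Q$, the population difference is a nonzero analytic function, so it is almost surely nonzero at a random point.

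This argument does not bound the size of the difference. An analytic function can vanish to high order, and so be extremely small wherever the locations are likely to fall. The question that remains is how large $\mathrm{MMD}(P,Q)$ must be before these tests are guaranteed to detect it. We answer it with upper and lower bounds whose exponents match. For bounded data the conclusion is:

> *With a fixed Gaussian law for the locations, the sample complexity is essentially the square of the optimal one. With a slowly widening law, one location is nearly optimal.*

Here sample complexity is measured in the worst case over pairs at a given discrepancy, and subpolynomial factors are ignored.

### 1.1 Summary of contributions

**Gaussian locations.** We find the exact exponent of the separation rate of both tests, as a function of the tails of the data and the spread of the locations (Theorem 2). The lower bound holds for arbitrary locations in a prescribed region, including locations fitted on a separate sample (Theorem 3).

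**High-dimensional data.** For data in a ball of fixed radius, one location with a random radius achieves the rate $n^{-1/2+O(1/\sqrt{\log\log n})}$, with constants independent of $d$ (Theorem 4). The test has finite-sample level and uses $O(nd)$ real arithmetic operations. All upper bounds follow from one small-ball estimate (Theorem 5).

### 1.2 Related work

**Tests with finitely many locations.** The closest work is [CRSG15], which proves almost sure separation and derives the asymptotic null distribution. Power bounds for given or optimized locations appear in [JSCG16, SV19]. They are expressed through the signal at the chosen locations, which is the quantity we need to bound from below. The same approach has been used for independence and goodness of fit [JSG17, JXS+17]. To our knowledge, no uniform separation rate was known for the two tests of [CRSG15].

**Other fast kernel tests.** The linear-time incomplete U-statistic has rate $n^{-1/4}$ [GBR+12, DDM23]. Sample compression reaches the optimal rate in nearly linear time under tail conditions, with logarithmic factors whose powers grow with $d$ [DDM23]. Choi and Kim [CK24] show that the random Fourier feature test is not consistent against all alternatives when the number of features is fixed. They obtain minimax rates over general classes with polynomially many features. Further subquadratic minimax tests are given in [MS25, CPS26]. We keep the number of features fixed, and pay a dimension-free factor $n^{o(1)}$ in the rate.

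**Small-ball estimates.** Cornacchia, Mikulincer and Mossel [CMM25] prove a uniform small-ball bound for a one-dimensional Gaussian convolution at a Gaussian point, by treating it as an entire function with controlled Taylor coefficients. We use this technique too, but need sharp exponents and uniformity in the dimension. For these we combine the inequalities of Carbery and Wright [CW01] and Arestov [Are81] with Gaussian rotation, which Kane [Kan11] used to study polynomials. Our lower bound is a weighted form of the classical moment-matching construction; see for example [WY20].

## 2 Main results for Gaussian locations

Throughout, $L=\log n$ and $\ell=\log\log n$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or a tensor.

### 2.1 The witness function at a random point

Both tests evaluate the entire function
$$G(z)=\int e^{\langle z,x\rangle-|x|^2/2}\,d(P-Q)(x),\qquad z\in\mathbb C^d,$$
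where the pairing is bilinear. We call $G$ the *witness*. At $t\in\mathbb R^d$, the mean embeddings $\int\kappa(x,t)\,dP(x)$ and $\int\kappa(x,t)\,dQ(x)$ differ by $e^{-|t|^2/2}G(t)$. The smoothed characteristic functions differ by $G(it)$. We treat both cases together by writing $G(\omega t)$ with $\omega\in\{1,i\}$.

**Definition 1 (Tail classes).** For $R>0$ and $b\in[0,\frac12]$, let $\mathcal P_d(b,R)$ be the set of laws on $\mathbb R^d$ with $\mathbb E|X|^k\le (Rk^b)^k$ for every integer $k\ge1$.

Thus $b=0$ means support in the ball of radius $R$, and $b=\frac12$ means a sub-Gaussian norm. Any other fixed bandwidth reduces to ours by rescaling.

**Theorem 1 (informal).** *Fix $d$ and $R$, let $P,Q\in\mathcal P_d(0,R)$, and suppose that $\varepsilon=\mathrm{MMD}(P,Q)$ is small. If $T\sim\mathcal N(0,I_d)$, then with high probability*
$$|G(\omega T)|\ge\varepsilon^{2+o(1)}.$$
*If $T\sim\mathcal N(0,\log(1/\varepsilon)I_d)$, the bound improves to $\varepsilon^{1+o(1)}$.*

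The formal statement is in Section 4. The exponent $2$ comes from witnesses that resemble $t^K/K!$. Up to factors $e^{O(K)}$, such a witness has discrepancy $K^{-K/2}$, while its value at a bounded point is $K^{-K}$. Its value reaches the discrepancy only when $|t|$ is of order $\sqrt K$, far outside the support of the data.

### 2.2 Implications for testing

Let $T_1,\dots,T_J$ be locations independent of the data. The *mean embedding test* uses the $q=J$ features $\kappa(x,T_j)$. The *smooth characteristic function test* uses the $q=2J$ features
$$e^{-|x|^2/2}\cos\langle T_j,x\rangle,\qquad e^{-|x|^2/2}\sin\langle T_j,x\rangle.$$
Let $\Phi$ be the feature vector and $W_i=\Phi(X_i)-\Phi(Y_i)$. For a fixed threshold $\tau>0$, either test rejects when $V>\tau$, where
$$V=\max_{c\in\mathbb R^q}\frac{\big(\sum_i\langle c,W_i\rangle\big)^2}{\sum_i\langle c,W_i\rangle^2},\qquad \frac00:=0.$$
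This is the uncentered form of Hotelling's statistic; the centered form is $V/(1-V/n)$. In [CRSG15] the threshold is a quantile of $\chi^2_q$. The choice $\tau=q/\alpha$ gives level $\alpha$ for every $n$ (Lemma 1). Our results cover both choices.

**Definition 2 (Separation rate).** Fix $\beta\in(0,1)$ with $\mathbb P(\chi_q^2>\tau)<1-\beta$. The *separation rate* $\varepsilon_n$ is the infimum of all $\varepsilon>0$ such that $\mathbb P(V>\tau)\ge1-\beta$ whenever $P,Q\in\mathcal P_d(b,R)$ and $\mathrm{MMD}(P,Q)\ge\varepsilon$. The probability is over the data and the locations.

**Theorem 2 (Sharp exponents).** *Fix $d,J,R,\tau,\beta$ and $s_0>0$. Let $a,b\in[0,\frac12]$ with $a+b<1$. Draw the locations independently from $\mathcal N(0,s^2I_d)$, where $s=s_0(\log n)^a$. Then, for both tests,*
$$\varepsilon_n=n^{-\theta(a,b)+o(1)},\qquad \theta(a,b)=\frac{1-2b}{4(1-a-b)}.$$
*When $b=\frac12$, more precisely, $\varepsilon_n=\exp(-\Theta(\log n/\log\log n))$.*

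A fixed location law corresponds to $a=0$. It gives exponent $\frac14$ for bounded data and no polynomial rate for sub-Gaussian data. In contrast, $\theta(\frac12,b)=\frac12$ for every $b<\frac12$. The exponent does not depend on $J$, so no fixed number of extra locations makes up for a law that is too narrow. The proof is in Appendix A.

### 2.3 Beyond random locations

One might hope to avoid the loss by optimizing the locations over a region containing the data. Our hard alternatives defeat all such locations simultaneously.

**Theorem 3 (Arbitrary locations).** *Fix $J,R,\tau$, and let $a,b\in[0,\frac12]$ with $a+b<1$. For every $\theta'>\theta(a,b)$ there are $P_n,Q_n\in\mathcal P_d(b,R)$, supported on the first coordinate axis, such that $\mathrm{MMD}(P_n,Q_n)\ge n^{-\theta'}$ for large $n$ and*
$$\limsup_{n\to\infty}\ \sup_{t_1,\dots,t_J}\ \mathbb P_{P_n,Q_n}(V>\tau)\le\mathbb P(\chi^2_q>\tau).$$
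*The supremum is over all locations whose first coordinates are at most $L^a\ell$ in absolute value. The conclusion is uniform in $d$. If $b=\frac12$, the pairs satisfy $\mathrm{MMD}(P_n,Q_n)\ge e^{-O(L/\ell)}$.*

By conditioning, this covers locations selected from that region using an independent training sample, with the bandwidth held fixed.

## 3 Main results for high-dimensional data

The constants in Theorem 2 depend on $d$. In high dimension a Gaussian location has an almost deterministic norm, so it probes a rotationally invariant alternative at essentially one radius. For each fixed $s$, there are bounded pairs whose discrepancy stays bounded below as $d\to\infty$, while $G(\omega T)\to0$ in probability (Appendix C).

One additional random scalar removes the dependence on the dimension. We draw
$$T=sUZ,\qquad U\sim\mathrm{Unif}[0,1],\quad Z\sim\mathcal N(0,I_d),\tag{1}$$
with $U$ and $Z$ independent.

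**Theorem 4 (Dimension-free rates).** *Use either test with a fixed number $J\ge1$ of independent locations of the form (1).*

1. *Let $b=0$ and $s=\sqrt{\log n}\;e^{-\sqrt{\log\log n}}$. There are $C$ and $n_0$, depending only on $R,\tau,\beta$, such that for all $d$ and all $n\ge n_0$,*
$$\varepsilon_n\le n^{-\frac12+\frac{C}{\sqrt{\log\log n}}}.$$
2. *Let $a,b\ge0$ with $a+b<\frac12$, and let $s=s_0(\log n)^a$. Then $\varepsilon_n=n^{-\theta(a,b)+o(1)}$, uniformly in $d$.*

With $J=1$, the mean embedding test stores one vector and the two running sums $\sum W_i$ and $\sum W_i^2$. For bounded data in any dimension, these suffice to come within $n^{o(1)}$ of the worst-case rate of the quadratic-time test. The proof is in Appendix C.

## 4 Small-ball estimates for the witness function

We now give the quantitative form of Theorem 1, for both location laws.

**Assumption 1.** We have $P,Q\in\mathcal P_d(b,R)$, and one of the following holds.

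1. **Gaussian location.** $T\sim\mathcal N(0,s^2I_d)$. Set $\bar b=b$.
2. **Random radius.** $T$ is given by (1) and $b<\frac12$. Set $\bar b=b+\frac12$.

The parameter $\bar b$ controls the moments of the data after projection onto a Gaussian vector. The extra $\frac12$ in the second case is the cost of a bound that does not involve $d$.

**Theorem 5.** *Suppose Assumption 1 holds, and let $\omega\in\{1,i\}$ and $\delta\in(0,1)$. There is a constant $C$, depending on $\delta,R,b$, and on $d$ only in the Gaussian case, with the following property. For all $s>0$ and all integers $1\le m\le K\le D$ with $CsD^{\bar b-1}\le\frac12$, with probability at least $1-\delta$,*
$$|G(\omega T)|\ge C^{-D}\min\Big(1,\frac{s}{\sqrt K}\Big)^{K}\left[\mathrm{MMD}(P,Q)-2\Big(\frac{\sqrt e\,Rm^b}{\sqrt K}\Big)^{m}\right]-\big(CsD^{\bar b-1}\big)^D\tag{2}$$
*and*
$$\int e^{2|\langle T,x\rangle|}\,d(P+Q)(x)\le\exp\big(C+Cs^{1/(1-\bar b)}\big).\tag{3}$$

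The two cutoffs have different roles. The discrepancy is mostly carried by Taylor coefficients of degree below $K$, while the series is truncated at degree $D$. Raising $D$ costs only $C^{-D}$. This is what makes the exponents sharp, since a loss of the form $D^{-cD}$ would change them.

To recover Theorem 1, take $K=m=\lceil y\log(1/\varepsilon)/\log\log(1/\varepsilon)\rceil$ with $y>2$ arbitrarily close to $2$, and let $D$ be a large constant multiple of $K$. Theorem 5 is proved in Appendix B.

## 5 Conclusion

We determined the separation exponents of the mean embedding and smooth characteristic function tests with a fixed number of locations. For bounded data, their polynomial loss against the minimax rate is due to where the locations are placed, and one suitably drawn location removes it in every dimension. We have not determined the optimal $n^{o(1)}$ factors, or the rate at the corner $a=b=\frac12$. The corresponding question for Stein tests with finitely many locations also remains open.

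## References

[Are81] V. V. Arestov. On integral inequalities for trigonometric polynomials and their derivatives. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1981.

[CK24] I. Choi and I. Kim. Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976.

[CMM25] E. Cornacchia, D. Mikulincer and E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.

[CPS26] I. Choi, S. Pandey and P. Sarkar. Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.

[CRSG15] K. Chwialkowski, A. Ramdas, D. Sejdinovic and A. Gretton. Fast two-sample testing with analytic representations of probability measures. *NeurIPS*, 2015.

[CW01] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

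[DDM23] C. Domingo-Enrich, R. Dwivedi and L. Mackey. Compress then test: powerful kernel testing in near-linear time. *AISTATS*, 2023.

[EE70] M. Eaton and B. Efron. Hotelling's $T^2$ test under symmetry conditions. *JASA*, 1970.

[GBR+12] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola. A kernel two-sample test. *JMLR*, 2012.

[JSCG16] W. Jitkrittum, Z. Szabó, K. Chwialkowski and A. Gretton. Interpretable distribution features with maximum testing power. *NeurIPS*, 2016.

[JSG17] W. Jitkrittum, Z. Szabó and A. Gretton. An adaptive test of independence with analytic kernel embeddings. *ICML*, 2017.

[JXS+17] W. Jitkrittum, W. Xu, Z. Szabó, K. Fukumizu and A. Gretton. A linear-time kernel goodness-of-fit test. *NeurIPS*, 2017.

[Kan11] D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 2011.

[MS25] S. Mukherjee and B. Sriperumbudur. Minimax optimal kernel two-sample tests with random features. arXiv:2502.20755.

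[SV19] M. Scetbon and G. Varoquaux. Comparing distributions: $\ell_1$ geometry improves kernel two-sample testing. *NeurIPS*, 2019.

[WY20] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

## A Testing results

### A.1 Upper bounds

We first reduce the power of either test to the value of the witness at one location. The level bound uses the standard symmetry argument of [EE70].

**Lemma 1.** *Condition on the locations. If $P=Q$, then $\mathbb P(V>\tau)\le q/\tau$. If $G(\omega T_1)\ne0$, then*
$$\mathbb P(V\le\tau)\le\frac{16(1+\tau)}{n|G(\omega T_1)|^2}\int e^{2|\langle T_1,x\rangle|}\,d(P+Q)(x).$$

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(\langle c,W_i\rangle)_i:c\in\mathbb R^q\}$, so that $V=|\Pi\mathbf 1|^2$. If $P=Q$, multiplying the $W_i$ by independent uniform signs $\xi_i$ preserves their joint law. It turns $V$ into $|\Pi\xi|^2$, whose mean over $\xi$ is $\operatorname{rank}\Pi\le q$. Markov's inequality gives the first claim.

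For the second, let $f$ be the real or imaginary part of $e^{\omega\langle T_1,x\rangle-|x|^2/2}$, chosen so that $\mu=\int f\,d(P-Q)$ satisfies $\mu^2\ge|G(\omega T_1)|^2/2$. This $f$ is a multiple of one of the features. With $w_i=f(X_i)-f(Y_i)$, we therefore have $V\ge(\sum w_i)^2/\sum w_i^2$. Also,
$$v:=\mathbb Ew_i^2\le2\int e^{2|\langle T_1,x\rangle|}\,d(P+Q).$$
The inequalities of Chebyshev and Markov give
$$\mathbb P\Big(\big|\textstyle\sum w_i\big|<\frac{n|\mu|}2\Big)\le\dfrac{4v}{n\mu^2},\qquad \mathbb P\Big(\sum w_i^2\ge\frac{n^2\mu^2}{4\tau}\Big)\le\dfrac{4\tau v}{n\mu^2}.$$
Outside these two events, $V>\tau$. ∎

*Proof of the upper bounds in Theorem 2.* We use only Assumption 1, $a\le\frac12$ and $a+\bar b<1$, so the argument also applies to Theorem 4(2).

Apply Theorem 5 to $T_1$ with $\delta=\beta/2$ and $D=\lceil AL/\ell\rceil$, where $A$ is a sufficiently large constant. Then $CsD^{\bar b-1}\to0$, and
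$$C^{-D}=n^{-o(1)},\qquad (CsD^{\bar b-1})^D=n^{-A(1-a-\bar b)+o(1)}\le n^{-1}.$$
The right side of (3) is $n^{o(1)}$, because $a/(1-\bar b)<1$. By Lemma 1, it suffices to show that the right side of (2) is at least $n^{-1/2+c}$ for some $c>0$.

Suppose that $b<\frac12$ and $\mathrm{MMD}\ge n^{-\theta'}$, where $0<\theta'<\theta(a,b)$. Choose $y$ with
$$\theta'<y(\tfrac12-b)<\theta(a,b),$$
take $A\ge y$, and set $K=m=\lceil yL/\ell\rceil$. The term subtracted inside the brackets in (2) is $n^{-y(1/2-b)+o(1)}$, which is at most $\mathrm{MMD}/2$ for large $n$. Moreover,
$$\min(1,s/\sqrt K)^K=n^{-y(1/2-a)+o(1)}.$$
The right side of (2) is thus at least $n^{-\theta'-y(1/2-a)-o(1)}-n^{-1}$. This is enough, since
$$\theta'+y(\tfrac12-a)<y(1-a-b)<\frac{\theta(a,b)(1-a-b)}{1/2-b}=\frac12.$$

If $b=\frac12$, take $K=\lceil L/(2\ell)\rceil$ and $m=\lfloor K/(e^3\max(1,R^2))\rfloor$. The subtracted term is at most $2e^{-m}$, and $\min(1,s/\sqrt K)^K\ge n^{-1/4-o(1)}$. Hence the right side of (2) is at least $n^{-1/4-o(1)}$ whenever $\mathrm{MMD}\ge4e^{-m}=e^{-\Theta(L/\ell)}$. ∎

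### A.2 Lower bounds

We identify the first coordinate axis with $\mathbb R$ and take $n$ large. No constant in this section depends on $d$ or on the locations.

**The construction.** Fix $y$ with $y(1-a-b)>\frac12$, and set
$$K=\lceil yL/\ell\rceil,\qquad r=RK^b,\qquad h=\frac r{K+1},\qquad x_l=lh\quad(0\le l\le K+1).$$
Write $\Delta p(x)=p(x+h)-p(x)$. Define a signed measure $\Lambda$ on the points $x_l$ by
$$\int f\,d\Lambda=(A_0\Delta^K+A_1\Delta^{K+1})\big[e^{x^2/2}f\big](0).$$
Here $A_0,A_1$ are real numbers with $|A_0|+|A_1|=1$, chosen to solve the single linear equation $\int1\,d\Lambda=0$. The total variation norm of $\Lambda$ is at most $2^{K+1}e^{r^2/2}$.

Let $P_n$ put mass $p_*=e^{-K}/(2K+4)$ on each of $x_1,\dots,x_{K+1}$, and its remaining mass on $0$. Set
$$Q_n=P_n-\eta\Lambda,\qquad \eta=p_*2^{-K-2}e^{-r^2/2}.$$
Since $r^2\le R^2K$, we have $\eta\ge e^{-O(K)}$. No atom changes by more than $p_*/2$, so $Q_n$ is a probability measure.

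Both measures put mass at most $e^{-K}$ away from the origin. Their $k$-th moments are therefore at most $e^{-K}(RK^b)^k\le(Rk^b)^k$, where we used $bk\log(K/k)\le K$. Thus $P_n,Q_n\in\mathcal P_d(b,R)$.

**Lemma 2.** *We have $\mathrm{MMD}(P_n,Q_n)\ge e^{-O(K)}K^{-(1/2-b)K}$.*

*Proof.* Since $\kappa(t,t)=1$, the Cauchy–Schwarz inequality for the kernel gives, for every real $t$,
$$\mathrm{MMD}\ge\Big|\int\kappa(x,t)\,d(P_n-Q_n)(x)\Big|=\eta e^{-t^2/2}\,|e^{th}-1|^K\,|A_0+A_1(e^{th}-1)|.$$
Take $t=\pm\sqrt K$, with the sign chosen so that the two summands in the last factor do not have opposite signs. As $|th|\le R$, we have $|e^{th}-1|\ge e^{-R}\sqrt Kh$, and this lower bound is at most $1$. Therefore
$$\mathrm{MMD}\ge\eta e^{-K/2}\big(e^{-R}\sqrt Kh\big)^{K+1}.$$
Finally, $\sqrt Kh\ge RK^{b-1/2}/2$. ∎

**The signal in the features.** The statistic $V$ maximizes over linear combinations of features, so we must control all of them. Let $\operatorname{osc}(f)=\max_lf(x_l)-\min_lf(x_l)$.

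**Lemma 3.** *Uniformly over the locations allowed in Theorem 3, and over real linear combinations $f$ of the features,*
$$\Big|\int f\,d(P_n-Q_n)\Big|\le n^{-y(1-a-b)+o(1)}\operatorname{osc}(f).$$

*Proof.* On the axis, $f(x)=e^{-x^2/2}p(x)$, where $p(x)=\sum_{j=1}^qc_je^{z_jx}$ with complex $c_j,z_j$ and $|z_j|\le L^a\ell$.

We first bound $|f(0)|$ by the oscillation. Since $h\to0$, some integer multiple $h'$ of $h$ lies in $[R/(4q),R/(2q)]$. The points $0,h',\dots,2qh'$ are then atoms in $[0,R]$. Consider the $(q+1)\times(q+1)$ matrices
$$H_p=\big(p((j+k)h')\big)_{j,k=0}^q,\qquad H=\big(e^{(j+k)^2h'^2/2}\big)_{j,k=0}^q.$$
The matrix $H_p$ is a sum of $q$ matrices of rank at most one, so it is singular. The matrix $H$ is the Gram matrix of the linearly independent variables $e^{jh'g}$, where $g\sim\mathcal N(0,1)$. By compactness in $h'$, its least eigenvalue is at least some $c(q,R)>0$.

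Every entry of $H_p-f(0)H$ is at most $e^{R^2/2}\operatorname{osc}(f)$ in absolute value. Applying this matrix to a unit vector in the kernel of $H_p$ gives $|f(0)|\le C\operatorname{osc}(f)$. Consequently,
$$\max_l|f(x_l)|\le C'\operatorname{osc}(f).\tag{4}$$

Next, put $\lambda_j=e^{z_jh}-1$ and $\rho=4qL^a\ell h=L^{a+b-1+o(1)}$. For large $n$ we have $\rho\le1$ and $|\lambda_j|\le\rho/(2q)$. The sequence
$$u_k=\Delta^kp(0)=\sum_jc_j\lambda_j^k$$
satisfies the linear recurrence with characteristic polynomial $\prod_j(\lambda-\lambda_j)$. The $i$-th elementary symmetric polynomial of the $\lambda_j$ has modulus at most $(\rho/2)^i$. Hence
$$|u_k|\le\sum_{i=1}^q(\rho/2)^i|u_{k-i}|\qquad(k\ge q).$$
By induction, $|u_k|\le\rho^{k-q}\max_{i<q}|u_i|$ for all $k\ge0$.

The values $u_0,\dots,u_{q-1}$ involve only atoms in $[0,R]$, so (4) bounds them by $C''\operatorname{osc}(f)$. We conclude that
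$$\Big|\int f\,d(P_n-Q_n)\Big|=\eta|A_0u_K+A_1u_{K+1}|\le C''\rho^{K-q}\operatorname{osc}(f).$$
The claim follows from $\rho^{K-q}=n^{-y(1-a-b)+o(1)}$. ∎

*Proof of Theorem 3.* Take $y$ sufficiently close to $1/(2(1-a-b))$. Lemma 2 then gives both stated bounds on the discrepancy.

Consider any sequence of allowed locations. For a linear combination $f$ of the features, let $w=f(X_1)-f(Y_1)$. Every atom has $P_n$-mass at least $p_*=n^{-o(1)}$, so
$$|w|\le\operatorname{osc}(f),\qquad\operatorname{Var}(w)\ge\tfrac12p_*\operatorname{osc}(f)^2.$$
In particular, zero variance forces $w=0$. Thus $W_1$ lies in the range of its covariance matrix. Pass to a subsequence on which this range has constant dimension $q'\le q$. If $q'=0$, then $V=0$.

Otherwise, apply an invertible linear map on the range, which leaves $V$ unchanged, to make the covariance $I_{q'}$. The last display and Lemma 3 then give
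$$|W_1|\le n^{o(1)},\qquad\sqrt n\,|\mathbb EW_1|\to0.$$
By the Lindeberg central limit theorem, $n^{-1/2}\sum W_i$ converges in law to $\mathcal N(0,I_{q'})$. By Chebyshev's inequality, $n^{-1}\sum W_iW_i^\top\to I_{q'}$ in probability. Hence
$$V=\Big(\sum W_i\Big)^{\!\top}\Big(\sum W_iW_i^\top\Big)^{+}\Big(\sum W_i\Big)$$
converges in law to $\chi^2_{q'}$, where $+$ denotes the pseudoinverse. Since $\mathbb P(\chi^2_{q'}>\tau)\le\mathbb P(\chi^2_q>\tau)$ and the sequence of locations was arbitrary, the theorem follows. ∎

*Proof of the lower bounds in Theorem 2.* With probability tending to one, the first coordinates of all $J$ locations are at most $L^a\ell$ in absolute value. By Theorem 3, the power against $(P_n,Q_n)$ is eventually below $1-\beta$. Hence $\varepsilon_n\ge\mathrm{MMD}(P_n,Q_n)$. ∎

## B Proofs for Section 4

### B.1 Finding a large Taylor coefficient

Define the symmetric tensors $M_k=\int x^{\otimes k}e^{-|x|^2/2}\,d(P-Q)(x)$. Expanding the exponentials gives the standard identities
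$$G(z)=\sum_{k\ge0}\frac{\langle M_k,z^{\otimes k}\rangle}{k!},\qquad\mathrm{MMD}(P,Q)^2=\sum_{k\ge0}\frac{|M_k|^2}{k!}.\tag{5}$$

**Lemma 4.** *If $P,Q\in\mathcal P_d(b,R)$ and $1\le m\le K$, then*
$$\Big(\sum_{k\ge K}\frac{|M_k|^2}{k!}\Big)^{1/2}\le2\Big(\frac{\sqrt e\,Rm^b}{\sqrt K}\Big)^m.$$

*Proof.* Let $N_x$ be a Poisson variable with mean $|x|^2$. By Minkowski's inequality, the left side is at most $\int\mathbb P(N_x\ge K)^{1/2}\,d(P+Q)(x)$. The $m$-th factorial moment of $N_x$ is $|x|^{2m}$, and
$$K(K-1)\cdots(K-m+1)\ge(K!)^{m/K}\ge(K/e)^m.$$
Markov's inequality therefore gives $\mathbb P(N_x\ge K)\le(e|x|^2/K)^m$. Now apply Definition 1. ∎

### B.2 Anti-concentration in direction and radius

We use two published inequalities.

**Carbery–Wright [CW01, Theorem 8].** There is an absolute constant $C_0$ with the following property. For every real polynomial $p$ on $\mathbb R^d$ of degree at most $k$, where $k\ge1$, for $Z\sim\mathcal N(0,I_d)$, and for every $t>0$,
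$$\mathbb E\big[|p(Z)|^{1/k}\big]\;\mathbb P(|p(Z)|\le t)\le C_0\,t^{1/k}.$$
In particular, $\log|p(Z)|$ is integrable when $p\ne0$.

**Arestov [Are81].** Every trigonometric polynomial $\varphi$ of degree at most $j$, where $j\ge1$, satisfies
$$\frac1{2\pi}\int_0^{2\pi}\log|\varphi'|\le\log j+\frac1{2\pi}\int_0^{2\pi}\log|\varphi|.$$

Let $c_0=-\mathbb E\log|g|$ for $g\sim\mathcal N(0,1)$. The next lemma is the source of uniformity in the dimension. Its first inequality is an equality for $z_1^k$.

**Lemma 5.** *Let $M\neq0$ be a real symmetric tensor of order $k\ge1$, and let $Z\sim\mathcal N(0,I_d)$. Then*
$$\mathbb E\log|\langle M,Z^{\otimes k}\rangle|\ge\log|M|-c_0k.$$
*Consequently, for an absolute constant $c>0$ and every $\delta\in(0,1)$,*
$$\mathbb P\big(|\langle M,Z^{\otimes k}\rangle|\le(c\delta)^k|M|\big)\le\delta.$$

*Proof.* Let $F_j(z)$ be the tensor of order $k-j$ obtained by contracting $M$ with $z^{\otimes j}$. Thus $F_0=M$ and $F_k(z)=\langle M,z^{\otimes k}\rangle$. Since $M$ is symmetric and nonzero, no $F_j$ vanishes identically. For the first claim it suffices to prove
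$$\mathbb E\log|F_j(Z)|\ge\mathbb E\log|F_{j-1}(Z)|-c_0\qquad(1\le j\le k).\tag{6}$$

Let $Z'$ be an independent copy of $Z$. Let $\Gamma$ be an independent tensor of order $k-j$ with i.i.d. standard Gaussian entries. Put $Z_t=Z\cos t+Z'\sin t$ and $\varphi(t)=\langle F_j(Z_t),\Gamma\rangle$. This is a trigonometric polynomial of degree at most $j$. By the symmetry of $M$,
$$\varphi'(t)=j\,\langle F_{j-1}(Z_t),\dot Z_t\otimes\Gamma\rangle.$$
For each $t$, the pair $(Z_t,\dot Z_t)$ has the law of $(Z,Z')$. Taking expectations in Arestov's inequality and cancelling $\log j$ gives
$$\mathbb E\log|\langle F_{j-1}(Z),Z'\otimes\Gamma\rangle|\le\mathbb E\log|\langle F_j(Z),\Gamma\rangle|=\mathbb E\log|F_j(Z)|-c_0.\tag{7}$$
Fubini's theorem applies because both inner products are nonzero polynomials in Gaussian variables.

Now condition on $Z$, and view $F_{j-1}(Z)$ as a $d\times d^{k-j}$ matrix $S$ with singular values $\sigma_i$. For i.i.d. standard Gaussians $g_i$,
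$$\mathbb E\log|\langle Z',S\Gamma\rangle|=\tfrac12\mathbb E\log\sum_i\sigma_i^2g_i^2-c_0\ge\log|S|-2c_0.$$
The inequality is concavity of the logarithm, with weights $\sigma_i^2/|S|^2$. Together with (7), this proves (6).

Jensen's inequality now gives $\mathbb E|F_k(Z)|^{1/k}\ge e^{-c_0}|M|^{1/k}$. The second claim follows from Carbery–Wright, with $c=e^{-c_0}/C_0$. ∎

Terms of different degrees could still cancel. The random radius prevents this.

**Lemma 6.** *Let $U$ be a real random variable whose density and first absolute moment are at most $B$. For $\delta\in(0,1)$ there is $C=C(B,\delta)$ such that every complex polynomial $p(u)=\sum_{k=0}^D\gamma_ku^k$, with $D\ge1$, satisfies*
$$\mathbb P\big(|p(U)|\ge C^{-D}\max_k|\gamma_k|\big)\ge1-\delta.$$

*Proof.* Assume $p\ne0$, and write $p(u)=\gamma\prod_j(u-\zeta_j)$. Its Mahler measure $\mathcal M=|\gamma|\prod_j\max(1,|\zeta_j|)$ satisfies $\max_k|\gamma_k|\le2^D\mathcal M$, by Vieta's formulas.

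For every $\zeta\in\mathbb C$ we have $\max(1,|\zeta|)\le1+|U|+|U-\zeta|$. Hence
$$\log\frac{\max(1,|\zeta|)}{|U-\zeta|}\le\log(2+|U|)+\log_+\frac1{|U-\operatorname{Re}\zeta|}.$$
The right side is nonnegative and has mean at most $B'=\log(2+B)+2B$. Sum over the roots and apply Markov's inequality. With probability at least $1-\delta$, we obtain $\log(\mathcal M/|p(U)|)\le DB'/\delta$. ∎

### B.3 Combining the estimates

*Proof of Theorem 5.* In both cases we can write $T=sUZ$ with $Z\sim\mathcal N(0,I_d)$. In the Gaussian case, take $U=|\tilde Z|/|Z|$ for an independent copy $\tilde Z$ of $Z$.

We claim that there is a constant $B$, with the dependence allowed in the theorem, such that each of the following events has probability at least $1-\delta/4$.

* **(E1)** For all $k\ge1$, $\int|\langle Z,x\rangle|^k\,d(P+Q)(x)\le(Bk^{\bar b})^k$. In addition, the conditional law of $U$ given $Z$ has density and first absolute moment at most $B$.
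* **(E2)** $|U|\le B$.

In the Gaussian case, restrict $|Z|$ to a compact subinterval of $(0,\infty)$ of sufficiently large probability. Then (E1) follows from $|\langle Z,x\rangle|\le|Z||x|$, since $|\tilde Z|$ has a bounded density and finite mean. Event (E2) has the required probability once $B$ is large.

In the random radius case, the conditions on $U$ hold for any $B\ge1$. Since $\mathbb E|g|^k\le k^{k/2}$,
$$\mathbb E\int|\langle Z,x\rangle|^k\,d(P+Q)(x)\le2(Rk^{b+1/2})^k.$$
The $k$-th inequality in (E1) therefore fails with probability at most $2(R/B)^k$. These probabilities sum to at most $\delta/4$ for a suitable $B=B(R,\delta)$. This proves the claim.

*The main term.* Let $\varepsilon'$ be the expression in brackets in (2). We may assume $\varepsilon'>0$, since otherwise (2) is trivial. By (5) and Lemma 4, some deterministic $k_*<K$ satisfies
$$\frac{|M_{k_*}|}{\sqrt{k_*!}}\ge\frac{\varepsilon'}{\sqrt K}.$$
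Write $G(\omega T)=\sum_k\gamma_kU^k$, where $\gamma_k=(\omega s)^k\langle M_k,Z^{\otimes k}\rangle/k!$. By Lemma 5, with probability at least $1-\delta/4$,
$$|\gamma_{k_*}|\ge\Big(\frac{c\delta}4\Big)^{k_*}\frac{s^{k_*}}{\sqrt{k_*!}}\,\frac{\varepsilon'}{\sqrt K}\ge C_1^{-K}\min\Big(1,\frac s{\sqrt K}\Big)^K\varepsilon'.$$
If $k_*=0$, this holds deterministically.

Apply Lemma 6 conditionally on any $Z$ satisfying (E1). Outside a further event of probability at most $\delta/4$,
$$\Big|\sum_{k\le D}\gamma_kU^k\Big|\ge C_2^{-D}|\gamma_{k_*}|.$$

*The remainder.* On (E1) and (E2), the bound $k!\ge(k/e)^k$ gives, for $k\ge1$,
$$|\gamma_kU^k|\le\frac1{k!}\int|\langle T,x\rangle|^k\,d(P+Q)\le\big(eB^2sk^{\bar b-1}\big)^k.\tag{8}$$
Take $C\ge eB^2$. Since $\bar b<1$ and $CsD^{\bar b-1}\le\frac12$, the sum of (8) over $k>D$ is at most $(CsD^{\bar b-1})^D$. Combining this with the main term proves (2), provided also that $C\ge C_1C_2$.

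*The exponential moment.* Put $v=(4eB^2s)^{1/(1-\bar b)}$. By (8) and the inequality $(v/k)^k\le e^v$,
$$\int e^{2|\langle T,x\rangle|}\,d(P+Q)\le2+\sum_{k\ge1}2^{-k}(v/k)^{(1-\bar b)k}\le2+e^v.$$
This gives (3) after enlarging $C$. The four exceptional events have total probability at most $\delta$. ∎

## C Proofs for high-dimensional data

### C.1 Proof of Theorem 4

For part 2, the condition $a+b<\frac12$ says that $a+\bar b<1$. The upper bound of Appendix A.1 therefore applies, with constants independent of $d$. The first coordinate of a location is $sUZ_1$, which is at most $L^a\ell$ in absolute value with probability $1-o(1)$, uniformly in $d$. Theorem 3 gives the matching lower bound.

For part 1, we have $\bar b=\frac12$ and $s=\sqrt L\,e^{-\sqrt\ell}$. Apply Theorem 5 with
$$\delta=\beta/2,\qquad K=m=\lceil2L/\ell\rceil,\qquad D=\lceil2L/\sqrt\ell\,\rceil.$$
For large $n$,
$$2\Big(\frac{\sqrt eR}{\sqrt K}\Big)^K=n^{-1+o(1)},\qquad\frac s{\sqrt K}\ge e^{-\sqrt\ell},\qquad\frac{Cs}{\sqrt D}\le C\ell^{1/4}e^{-\sqrt\ell}.$$
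The last bound verifies the hypothesis of Theorem 5, and makes the remainder in (2) at most $n^{-2+o(1)}$. Thus there is a constant $C'$, independent of $d$, such that whenever $\mathrm{MMD}\ge n^{-1/2}$, with probability at least $1-\beta/2$,
$$|G(\omega T_1)|\ge e^{-C'L/\sqrt\ell}\,\mathrm{MMD}-n^{-1}.$$
On the same event, the integral in (3) is at most $\exp(C+Cs^2)=\exp(o(L/\sqrt\ell))$.

If $\mathrm{MMD}\ge n^{-1/2}e^{(C'+1)L/\sqrt\ell}$, it follows that $n|G(\omega T_1)|^2\ge\frac14e^{2L/\sqrt\ell}$ on this event. Lemma 1 then bounds the conditional probability of accepting by $o(1)$, uniformly in $d$, $P$ and $Q$. The total probability of accepting is at most $\beta$ for large $n$. ∎

### C.2 The example in Section 3

Fix $s>0$, $\omega\in\{1,i\}$ and three distinct radii in $(0,R]$. Up to three functions $r\mapsto e^{\lambda r^2}$ with distinct real $\lambda$ are linearly independent on these radii. Hence there is a signed measure $\sigma$ on them with
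$$\int d\sigma=0,\qquad\int e^{(\omega^2s^2-1)r^2/2}\,d\sigma(r)=0,\qquad\int e^{-r^2/2}\,d\sigma(r)\ne0.$$
After rescaling, $\sigma$ is the difference of two probability measures. Let $P$ and $Q$ be the rotationally invariant laws with these radial distributions. By (5), $\mathrm{MMD}(P,Q)\ge|M_0|$, which is a positive constant independent of $d$.

Let $\Theta$ be uniform on the unit sphere. The variables $\sqrt d\,\Theta_1$ are uniformly sub-Gaussian and converge in law to $\mathcal N(0,1)$. For $T\sim\mathcal N(0,s^2I_d)$ we have $|T|/\sqrt d\to s$ in probability. Therefore $\mathbb E_\Theta\, e^{\omega r\langle T,\Theta\rangle}\to e^{\omega^2s^2r^2/2}$ in probability, for each of the three radii. The second condition on $\sigma$ now gives $G(\omega T)\to0$ in probability. ∎
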